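# Compressed Hypothesis Testing: Only the Gaussian Never Gains from Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, $k$ anomalous random variables are to be found among $n$ from non-adaptive linear mixtures of fresh realizations. We ask for which background distributions mixing is useless against every anomaly. For arbitrary fixed distributions and $k=o(n)$, we show that the number of samples needed to find almost all anomalies is asymptotically $n\log(n/k)/M$, where $M$ is a supremum of sums of relative entropies. The same number suffices for exact identification when $k=n^{o(1)}$. We then prove, without regularity or moment assumptions, that separate observations are asymptotically optimal against every anomaly if and only if the background is Gaussian. For any other nondegenerate background, mixing two variables at a time saves a constant fraction of the samples against some anomaly. Finally, for every log-concave background, we determine the largest possible saving up to a universal constant factor.

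## I. Introduction

Network tomography and spectrum sensing both require locating a few sources whose statistics differ from those of many others. Xu and Lai [1] proposed observing linear combinations of the sources, each of which takes a new, independent value in every measurement. They expressed the error exponent through conditional Chernoff informations, and showed on Gaussian examples that mixing can increase it.

An error exponent describes the limit in which $n$ is fixed and the number of samples grows. A designer with many sources also needs to know how many samples make identification reliable in the first place. Moreover, the distribution $\mu$ of the normal sources, which we call the *background*, is a property of the system, whereas the anomalous distribution $\nu$ depends on the fault being sought. This suggests a question about $\mu$ alone: *for which backgrounds can mixing ever save samples, and by how much?*

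We first find the sample complexity for every pair $(\mu,\nu)$. This identifies the largest factor $G(\mu)$ by which mixing can outperform separate observations. We then prove two main results.

- $G(\mu)=1$ if and only if $\mu$ is Gaussian. Thus the background used in [1] to show the advantage of mixing is the only one for which that advantage never appears in the leading term of the sample complexity.
- For log-concave $\mu$, with centered Cramér transform $\Lambda^*$, the gain $G(\mu)$ is within a universal constant factor of $\sup_{s,x}s^2\Lambda^*(x/s)/\Lambda^*(x)$.

For densities proportional to $e^{-|x|^p}$, for example, the gain is unbounded when $1\le p<2$ and equals $1$ when $p=2$. When $p>2$ it exceeds $1$ but is bounded by a universal constant.

The error exponent analysis of [1] is continued in [2], [3], and [4] gives algorithms that use several mixtures of each realization. The explicit optimal designs in [1], [2] are for Gaussian variables, and [2] leaves the non-Gaussian case open. Our sample complexity formula is in the spirit of Verdú's capacity per unit cost [5], and its proof uses standard coding arguments.

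Our two main results concern strong data processing from a summand to a sum. Unweighted sums were studied in [6], [7]. Klartag and Ordentlich [8] bound the contraction of relative entropy under additive Gaussian noise through the log-Sobolev constant of the input. Here the noise is an arbitrary weighted sum of copies of the input, and it may have bounded support. Other borrowed ideas are credited where they are used.

Section II sets up the model, and Section III determines the number of samples. Section IV works through three examples. Sections V and VI prove the two main results, and Section VII lists open questions.

## II. Mathematical Models

Let $\mu\ne\nu$ be known probability distributions on $\mathbb R$, not depending on $n$, with $\mu$ not a point mass. (They are $f_1$ and $f_2$ in [1].) Let $S$ be a uniformly random $k$-subset of $\{1,\dots,n\}$. Given $S$, the variables $X_i^t$ are independent, with law $\nu$ for $i\in S$ and law $\mu$ otherwise. We observe
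$$Y_t=\sum_{i=1}^n a_i^tX_i^t,\qquad 1\le t\le m .$$
The vectors $a^t$ are chosen in advance, possibly at random, and are known to the decoder. This covers all three measurement types of [1]. The observations are *separate* if each $a^t$ has at most one nonzero entry. The decoder outputs a $k$-set $\hat S$.

For $a\in\mathbb R^s$, let $P_0$ be the law of $Y=\sum_ja_jX_j$ when the $X_j$ are independent with law $\mu$. Let $P_i$ be its law when $X_i$ alone is given law $\nu$. Define
$$I(a)=\sum_{i=1}^sD(P_i\|P_0),\qquad M(\mu,\nu)=\sup_{s\ge1}\ \sup_{a\in\mathbb R^s}I(a),$$
where $D$ is relative entropy in nats. The value $I(a)$ is unchanged if $a$ is multiplied by a nonzero number, or if one invertible affine map is applied to both $\mu$ and $\nu$. Taking $s=1$ gives $M(\mu,\nu)\ge D(\nu\|\mu)$. The *mixing gain* of the background is
$$G(\mu)=\sup_{\nu:\ 0<D(\nu\|\mu)<\infty}\frac{M(\mu,\nu)}{D(\nu\|\mu)} .$$

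We will often use the following consequence of data processing, valid for every event $E$:
$$D(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{1}$$

## III. Taking Non-Adaptive Mixed Measurements

### A. Algorithm

**Algorithm 1: Hypothesis testing from block measurements**

**Data:** a vector $a\in\mathbb R^s$, integers $r,r'$, and a Borel set $E$ with $\nu(E)>\mu(E)$.

**Result:** $k$ indices.

- Divide the variables into $\lfloor n/s\rfloor$ blocks of size $s$, ignoring the remainder.
- Measure every block for $r$ rounds, where one round uses the $s$ cyclic shifts of $a$. Also observe every variable separately $r'$ times.
- For each $i$, use the mixed observations of its block to compute the log-likelihood ratio $L_i$ of "$i$ is the only anomaly in the block" against "the block has no anomaly".
- Keep the $k$ blocks with the largest $\max_iL_i$. From each, output the variable with the most separate samples in $E$.

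### B. Number of Samples

**Theorem III.1.** *Let $1\le k=o(n)$ and $M=M(\mu,\nu)$.*

*(a) For every $0<R<M$ there are $\eta>0$ and a choice of parameters such that, for large $n$, Algorithm 1 uses at most $n\log(n/k)/R$ measurements and satisfies*
$$\mathbb E|S\setminus\hat S|=O\big(k(k/n)^\eta\big).$$
*In particular $\mathbb E|S\setminus\hat S|=o(k)$, and $\mathbb P(\hat S\neq S)\to0$ if $k=n^{o(1)}$.*

*(b) Let $M<\infty$ and $n'=n-k+1$. Every scheme with $\mathbb E|S\setminus\hat S|\le\varepsilon k$, where $0\le\varepsilon<1$, has*
$$m\ge\frac{n'}M\Big((1-\varepsilon)\log\frac{n'}k-\log2\Big).$$
*This applies in particular when $\mathbb P(\hat S\ne S)\le\varepsilon$.*

*For separate observations, both statements hold with $D(\nu\|\mu)$ in place of $M$.*

**Proof.** (a) Choose $a$, $R'$ and $\gamma>0$ with $R<R'<I(a)$ and $(1+\gamma)/R'+\gamma<1/R$. Put
$$\ell=\log(n/k),\qquad r=\lceil(1+\gamma)\ell/R'\rceil,\qquad r'=\lceil\gamma\ell\rceil .$$
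Then $m\le n(r+r')\le n\ell/R$ for large $n$.

Call a block *marked* if $\max_iL_i>rR'$, and let $N$ count the marked blocks with no anomaly. In a block with no anomaly $\mathbb Ee^{L_i}\le1$, so
$$\mathbb EN\le ne^{-rR'}\le k(k/n)^\gamma.$$

Call an anomaly *good* if it is the only anomaly in a block, that block is marked, and it has strictly the most samples in $E$ within the block. A given anomaly is ignored or shares its block with probability $O(k/n)$.

Suppose that $i$ is the only anomaly in its block. In one round it receives each coefficient $a_j$ once, so the relative entropy of one round is $I(a)$. The Rényi divergence $D_{1-\lambda}$ of one round increases to $I(a)$ as $\lambda\downarrow0$, even if $I(a)=\infty$ [12]. Fix $\lambda\in(0,1)$ with $D_{1-\lambda}>R'$. Chernoff's bound gives
$$\mathbb P(L_i\le rR')\le e^{-\lambda r(D_{1-\lambda}-R')}.$$
By Hoeffding's inequality, the comparison of separate samples fails with probability $e^{-\Omega(r')}$. Hence each anomaly is good except with probability $e^{-\Omega(\ell)}$.

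At most $k+N$ blocks are marked, so at most $N$ marked blocks are discarded. Thus $|S\setminus\hat S|$ is at most $N$ plus the number of anomalies that are not good. This proves (a).

(b) Choose $U$ uniformly from $S$ and let $T=S\setminus\{U\}$. Let $Z$ consist of $T$, the measurement vectors, the decoder's randomness, and all realizations $X_i^t$ with $i\in T$. Given $Z$, the index $U$ is uniform on the $n'$ indices outside $T$. The output $\hat S$ is a function of $Z$ and the sums $Y_t'=\sum_{i\notin T}a_i^tX_i^t$.

Let $P$ be the joint law of $(Z,U,Y')$. Let $Q$ be the same law, except that $Y'$ is generated as if $U$ were normal. Then
$$D(P\|Q)=\frac1{n'}\sum_{t=1}^m\mathbb E\,I\big((a_i^t)_{i\notin T}\big)\le\frac{mM}{n'}.$$
We have $P(U\in\hat S)\ge1-\varepsilon$ and $Q(U\in\hat S)\le k/n'$, so (1) gives (b).

For separate observations, take $s=1$ in (a). In (b), every vector that occurs has $I\le D(\nu\|\mu)$. ∎

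Thus $M(\mu,\nu)/D(\nu\|\mu)$ is the asymptotic factor by which the best mixed scheme reduces the number of samples.

## IV. Examples of the Gain from Mixed Observations

### A. Example 1: exponential delays

For $X\sim\mu$, let
$$\Lambda(\theta)=\log\mathbb Ee^{\theta(X-\mathbb EX)},\qquad \Lambda^*(x)=\sup_\theta\,(\theta x-\Lambda(\theta)).$$
Suppose that the mean of $\nu$ is $\mathbb EX+x$, and let $a=(1,\dots,1)\in\mathbb R^s$. The Donsker–Varadhan inequality with linear test functions gives $D(P_i\|P_0)\ge\sup_\theta(\theta x-s\Lambda(\theta))$. Hence
$$M(\mu,\nu)\ge s^2\Lambda^*(x/s). \tag{2}$$
If $\Lambda$ is finite near $0$, the right side tends to $x^2/(2\operatorname{Var}X)$ as $s\to\infty$.

Let $\mu$ and $\nu$ be exponential with means $1$ and $1+x$, where $x>0$. Then $D(\nu\|\mu)=x-\log(1+x)$, while $M\ge x^2/2$. Mixing therefore helps against every increase in mean delay. For a tenfold increase, it divides the number of samples by more than six.

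### B. Example 2: weak anomalies

Let $d\nu=(1+\theta h)\,d\mu$, with $h$ bounded, nonzero and of mean zero. Then $dP_i/dP_0=1+\theta\,\mathbb E[h(X_i)\mid Y]$, where expectations are taken with no anomaly present. A second-order expansion gives
$$\lim_{\theta\to0}\frac{I(a)}{D(\nu\|\mu)}=\frac{\sum_i\mathbb E\big(\mathbb E[h(X_i)\mid Y]\big)^2}{\mathbb Eh(X)^2}. \tag{3}$$
For equal weights this is at most $1$, by the argument of [6]. Unequal weights can do better.

Let $\mu$ be uniform on $[-1,1]$, $h(x)=x$, and $Y=X_1+\rho X_2$ with $0<\rho<1$. With probability $1-\rho$, the conditional law of $X_2$ given $Y$ is $\mu$. Otherwise it is uniform on an interval of length $2v$, where $v$ has density $2v$ on $[0,1]$. So $\mathbb E\operatorname{Var}(X_2\mid Y)=(1-\rho/2)/3$. Since $\operatorname{Var}(X_1\mid Y)=\rho^2\operatorname{Var}(X_2\mid Y)$, the limit (3) equals
$$2-(1+\rho^2)(1-\rho/2)=1+\rho(1-\rho)^2/2 .$$
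Taking $\rho=1/3$ shows that $G(\mu)\ge29/27$.

### C. Example 3: a larger error exponent without fewer samples

Let $\mu=\mathcal N(0,1)$, $\nu=\mathcal N(0,s+1)$, $k=1$ and $n\ge2s$. For deterministic designs, the error exponent of [1] is
$$\min_{i\ne j}\ \max_{0\le\lambda\le1}\ \mathbb E_a\Big[-\log\int dP_i^\lambda\, dP_j^{1-\lambda}\Big].$$

Under separate observations, some two variables together receive at most a fraction $2/n$ of the samples. The Chernoff information of $\mu$ and $\nu$ is at most $\frac12\log(s+1)$, so the exponent is at most $\log(s+1)/n$.

Now use all sums of $s$ variables equally often. At least a fraction $s/n$ of them contain exactly one of $i,j$, and these compare $\mathcal N(0,s)$ with $\mathcal N(0,2s)$. Taking $\lambda=1/2$ gives an exponent of at least $\frac{s}{4n}\log\frac98$.

Mixing can therefore multiply the exponent by an arbitrarily large factor. Nevertheless, the next section shows that $M=D(\nu\|\mu)$ here. This does not conflict with the simulations in [1]. There $n\approx100$ and $D(\nu\|\mu)$ is much larger than $\log n$, whereas we fix the distributions and let $n$ grow.

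## V. Characterization of the Backgrounds That Never Gain

We begin with an upper bound for nearly Gaussian backgrounds. When $\alpha=\beta$, it is the classical decay of relative entropy along the Ornstein–Uhlenbeck flow. The proof spreads a displacement over all summands, as in Stam's inequality [13].

**Lemma V.1.** *If $\mu$ has density $e^{-V}$ with $V\in C^2(\mathbb R)$ and $0<\alpha\le V''\le\beta$, then $G(\mu)\le\beta/\alpha$.*

**Proof.** Let $D=D(\nu\|\mu)<\infty$. Since $\mu$ is sub-Gaussian, $\nu$ has a finite second moment. Let $x\mapsto x+\Delta(x)$ be the monotone map carrying $\mu$ to $\nu$, and put $w=\mathbb E\Delta(X)^2$. McCann's displacement convexity [14, Theorem 5.15] states that the law $\nu_t$ of $X+t\Delta(X)$ satisfies
$$D(\nu_t\|\mu)\le tD-\tfrac\alpha2t(1-t)w,\qquad 0\le t\le1 .$$
Dividing by $t$ and letting $t\downarrow0$ gives $w\le2D/\alpha$. Also, since $\mathbb EV'(X)=0$, the relative entropy of $X+h$ with respect to $X$ is $\mathbb E[V(X+h)-V(X)]\le\beta h^2/2$.

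Normalize $\sum_ja_j^2=1$, fix $i$, and put $t=a_i^2$. We claim that $D(P_i\|P_0)\le(\beta/\alpha)tD$. This is clear if $t=1$. Otherwise, take independent $X_j\sim\mu$ and set
$$Z_j=X_j+a_ja_i\Delta(X_i),\qquad 1\le j\le s.$$
Then $\sum_ja_jZ_j=\sum_ja_jX_j+a_i\Delta(X_i)$ has law $P_i$. The variable $Z_i$ has law $\nu_t$ and is a strictly increasing function of $X_i$. Given $Z_i$, the other $Z_j$ are independent, and their laws are translates of $\mu$. Data processing and the chain rule give
$$D(P_i\|P_0)\le D(\nu_t\|\mu)+\tfrac\beta2t(1-t)w\le tD+\tfrac{\beta-\alpha}2\,tw\le\frac\beta\alpha\,tD .$$
Summing over $i$ finishes the proof. ∎

**Theorem V.2.** *Let $\mu$ be any distribution other than a point mass, and fix $\rho$ with $0<|\rho|<1$. The following are equivalent.*

1. *$\mu$ is Gaussian.*
2. *$G(\mu)=1$.*
3. *For $a=(1,\rho)$, we have $I(a)\le D(\nu\|\mu)$ for every $\nu$ with bounded density relative to $\mu$.*

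**Proof.** Lemma V.1 shows that 1 implies 2, and 2 clearly implies 3. Assume 3, and write $Y=X_1+\rho X_2$.

We first use strong anomalies to show that $\mu$ has finite variance. We may assume that its support is unbounded, so that $\phi(x)=-\log\mathbb P(|X|>x)$ is finite and tends to infinity. Choose $b$ with $\mathbb P(|X|\le b)\ge3/4$, and put $L=4/|\rho|$.

For $x\ge2b/|\rho|$, let $\nu$ be $\mu$ conditioned on $|X|>x$, so that $D(\nu\|\mu)=\phi(x)$. The event $\{|Y|>|\rho|x/2\}$ has probability at least $3/4$ under both $P_1$ and $P_2$, and at most $2e^{-\phi(x/L)}$ under $P_0$. By (1) and condition 3,
$$\phi(x)\ge\tfrac32\phi(x/L)-\tfrac72\log2\ge\tfrac32\phi(x/L)-3 .$$
Thus $\phi(Ly)-6\ge\frac32(\phi(y)-6)$ for all large $y$. Starting from a large $y$ with $\phi(y)\ge7$, we obtain $\phi(L^jy)\ge(3/2)^j$ for all $j$. Hence all moments of $\mu$ are finite, and we may normalize its mean to $0$ and its variance to $1$.

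Next we use weak anomalies. By (3),
$$\sum_{i=1}^2\mathbb E\big(\mathbb E[h(X_i)\mid Y]\big)^2\le\mathbb Eh(X)^2$$
for bounded $h$ of mean zero. By $L^2$ approximation, this also holds for $h(x)=x$. The orthogonal projection of $\mathbb E[X_i\mid Y]$ onto the span of $Y$ is $a_iY/(1+\rho^2)$. The squared norms of these two projections already sum to $1$. Therefore $\mathbb E[X_i\mid Y]=a_iY/(1+\rho^2)$, and
$$\mathbb E[X_2-\rho X_1\mid Y]=0.$$

The last step is a classical regression argument [10], [11]. Let $\chi$ be the characteristic function of $\mu$, and let $\psi=\chi'/\chi$ near $0$. The identity $\mathbb E[(X_2-\rho X_1)e^{\mathrm itY}]=0$ reads $\psi(\rho t)=\rho\psi(t)$. So for small $t\neq0$,
$$\frac{\psi(t)}t=\lim_{j\to\infty}\frac{\psi(\rho^jt)}{\rho^jt}=\psi'(0)=-1 .$$
Hence $\chi(t)=e^{-t^2/2}$ near $0$. Thus $\mu$ has the moments of $\mathcal N(0,1)$, and these determine it. ∎

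## VI. Characterization of the Largest Gain for Log-Concave Backgrounds

In this section $\mu$ has a log-concave density, normalized to mean $0$ and variance $1$. The letter $c$ denotes a universal positive constant that may change between occurrences. Define
$$K(\mu)=\sup_{s,x}\frac{s^2\Lambda^*(x/s)}{\Lambda^*(x)}\in[1,\infty],$$
where $s$ ranges over positive integers and $x\neq0$ over the interior of the support.

**Theorem VI.1.** *Every log-concave $\mu$ satisfies $K(\mu)\le G(\mu)\le cK(\mu)$.*

The lower bound will come from plain sums and exponentially tilted anomalies. The upper bound says that no choice of weights and anomaly improves on the best of these by more than a universal factor. Its proof needs two lemmas.

### A. From Point Masses to Arbitrary Anomalies

The first lemma applies to any channel. Raginsky [9, Theorem 3.7] bounds the same contraction through sub-Gaussian constants of the likelihood ratio. We need a bound that assumes control of relative entropies only.

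**Lemma VI.2.** *Let $(Q_x)$ be a Markov kernel and $Q=\int Q_x\,d\mu(x)$. Suppose that a function $u\ge1$ satisfies $\int e^{3u}d\mu\le A$, and that $D(Q_x\|Q)\le\delta u(x)$ for $\mu$-almost every $x$. Then, for every $\nu$ with $D(\nu\|\mu)<\infty$,*
$$D\Big(\int Q_x\,d\nu(x)\,\Big\|\,Q\Big)\le(18A+54)\,\delta\,D(\nu\|\mu).$$

**Proof.** Let $\Phi(z)=z\log z-z+1$ and $\Psi(v)=\Phi(1+|v|)$. The function $\Psi$ is even and convex, with $\Psi(v)\le v^2/2$ and $\Psi(3v)\le9\Psi(v)$. We also use the elementary inequalities
$$\begin{aligned}
\Psi(z-1)\le\Phi(z)&\le3\Psi(z-1)&&(z\ge0),\\
(z-1)^2&\le2L\,\Phi(z)&&(0\le z\le L,\ L\ge1),\\
z\log z&\le3\Phi(z)&&(z\ge e).
\end{aligned}$$

Put $D=D(\nu\|\mu)$, $f=d\nu/d\mu$, $g(x,y)=(dQ_x/dQ)(y)$ and $L(x)=e^{u(x)}$. For $Q$-almost every $y$ we have $\int g(x,y)\,d\mu(x)=1$. So the density of $\int Q_x\,d\nu$ relative to $Q$ is
$$1+\int(f-1)(g-1)\,d\mu=1+F_1+F_2+F_3 ,$$
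where $F_1,F_2,F_3$ are the integrals over
$$\{f\le L,\ g\le L\},\qquad\{g>L\},\qquad\{f>L,\ g\le L\},$$
respectively. The relative entropy to be bounded is at most $9\sum_j\int\Psi(F_j)\,dQ$.

For $F_1$ we use Cauchy–Schwarz, as in weighted Pinsker inequalities [15]:
$$F_1^2\le\int_{f\le L}\frac{(f-1)^2}L\,d\mu\int_{g\le L}L(g-1)^2d\mu\le4D\int L^2\Phi(g)\,d\mu .$$
Hence $\int\Psi(F_1)\,dQ\le2\delta D\int ue^{2u}d\mu\le2A\delta D$.

For $F_2$, we have $|F_2|\le\int_{g>L}|f-1|\,g\,d\mu$. Jensen's inequality for the probability measure $g(\cdot,y)\,d\mu$ gives $\Psi(F_2)\le\int_{g>L}\Phi(f)\,g\,d\mu$. For fixed $x$,
$$\int_{g>L}g\,dQ\le\frac1{u(x)}\int_{g>L}g\log g\,dQ\le3\delta .$$
Hence $\int\Psi(F_2)\,dQ\le3\delta D$.

For $F_3$, the measure $(f-1)\mathbf 1_{f>L}\,d\mu$ has mass at most $1$, and $\Psi(0)=0$. Jensen's inequality gives $\Psi(F_3)\le\int_{f>L}(f-1)\Phi(g)\,d\mu$. Hence
$$\int\Psi(F_3)\,dQ\le\delta\int_{f>L}fu\,d\mu\le\delta\int_{f>L}f\log f\,d\mu\le3\delta D .$$
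Adding the three bounds proves the lemma. ∎

### B. The Effect of Fixing One Summand

Log-concavity is preserved by convolution and by exponential tilting. Every $x$ in the interior of the support of $\mu$ is the mean of an exponential tilt of $\mu$, and that tilt has relative entropy $\Lambda^*(x)$.

We use the following standard facts [16], [17]. A log-concave density $p$ with mean $0$, variance $1$ and distribution function $F$ satisfies:

- **(L1)** $p(z)\le ce^{-|z|/c}$ everywhere, and $p\ge1/c$ on $[-1/c,1/c]$;
- **(L2)** $p(z)\ge\min\{F(z),1-F(z)\}/c$;
- **(L3)** $1/e\le F(0)\le1-1/e$.

We also use a bound on the Fisher information $J(p)=\int p'^2/p$, due to Bobkov, Chistyakov and Götze [18, Proposition 4.1]. The total variation of a log-concave density is twice its supremum, so for such densities their bound reads
$$J(p_1*p_2*p_3)\le2\sum_{j<l}\|p_j\|_\infty\|p_l\|_\infty . \tag{4}$$

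From now on $F$ is the distribution function of $\mu$, and $x$ lies in the interior of its support. Put
$$T(x)=\min\{F(x),1-F(x)\},\qquad u(x)=1+\tfrac14\log\frac1{2T(x)} .$$
Since $2T(X)$ is uniform on $(0,1)$, we have $u\ge1$ and $\int e^{3u}d\mu=4e^3$.

**Lemma VI.3.** *Suppose that $K=K(\mu)<\infty$. Let $a_1\ge\dots\ge a_s>0$ with $\sum_ja_j^2=1$, and let $\tau^2=\sum_{j\ge4}a_j^2$. For $i\ge4$, let $Q_x$ be the law of $a_ix+\sum_{j\ne i}a_jX_j$, where the $X_j\sim\mu$ are independent. Then*
$$D(Q_x\|P_0)\le cK\,\frac{a_i^2}{\tau^2}\,u(x).$$

**Proof.** Write $\epsilon=a_i\le1/2$. Let $p$ be the density of $W=\sum_{j\ne i}a_jX_j$, whose variance lies in $[3/4,1]$. Then $P_0$ has density $q(y)=\mathbb Ep(y-\epsilon X)$. Put
$$g(x,y)=\frac{p(y-\epsilon x)}{q(y)},\qquad B(x)=\frac{Ku(x)}{1+x^2}.$$

Chernoff's bound gives $\Lambda^*(x)\le-\log T(x)\le4u(x)$. Using the integer $\lfloor1/t\rfloor$ in the definition of $K$, we get
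$$\Lambda^*(tx)\le4Kt^2\Lambda^*(x)\le16Kt^2u(x),\qquad0<t\le1. \tag{5}$$
Letting the integer tend to infinity instead gives $x^2\le2K\Lambda^*(x)\le 8Ku(x)$. So $B(x)\ge1/9$.

*Step 1: $\log g(x,y)\le cu(x)$ for all $y$.* By (L1) and unimodality, there is a universal $b\in(0,1]$ such that
$$p(z')\ge p(z)/c\quad\text{whenever }z'\in\operatorname{conv}\big(\{z\}\cup[-b,b]\big). \tag{6}$$
This convex hull contains $[z,z+b]$ or $[z-b,z]$. Taking $z=y-\epsilon x$, we obtain
$$q(y)\ge p(z)\min\{\mu[x-b,x],\ \mu[x,x+b]\}/c .$$
Each of these two intervals has mass at least $T(x)/c$. Indeed, either its mass is at least $T(x)/2$, or $T\ge T(x)/2$ throughout it and (L2) applies. So $Q_x\ll P_0$ and $g\le c/T(x)$, as required.

*Step 2: for all $y$,*
$$1+\log_+g(x,y)\le cB(x)(1+y^2). \tag{7}$$
If $|x|\le1$ or $|y|\ge|x|$, this follows from Step 1. By reflection, it remains to treat $x>1$ and $|y|<x$.

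If $y\le0$, then $y-\epsilon x'\in[y-\epsilon x,0]$ for all $x'\in[0,1]$. By (6), $g(x,y)\le c/\mu[0,1]\le c$, and (7) follows because $B\ge1/9$.

If $0<y<x$, tilt each $X_j$, $1\le j\le s$, to have mean $a_jy$. By (5), the relative entropy of the tilted product measure is
$$\sum_j\Lambda^*(a_jy)\le16Ku(x)\,y^2/x^2\le32B(x)y^2 .$$
Under this measure $\sum_ja_jX_j$ is log-concave with mean $y$. By (L3), it is at least $y$ with probability at least $1/e$. So (1) gives
$$-\log P_0[y,\infty)\le e\big(32B(x)y^2+\log2\big).$$
By (L2) and (L3), $q(y)\ge P_0[y,\infty)/c$. Since $p\le c$ and $B\ge1/9$, this proves (7).

*Step 3: for all real $h,h'$,*
$$\int(1+y^2)\Big(\sqrt{p(y-h)}-\sqrt{p(y-h')}\Big)^2dy\le\frac{c(h^2+h'^2)}{\tau^2}. \tag{8}$$
List the coefficients of $W$ as $b_1\ge b_2\ge\cdots$, so that $b_j\ge a_{j+1}$. Group them by their index modulo $3$, which writes $W=W_1+W_2+W_3$. Each $W_l$ has variance at most $1$ and at least
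$$b_3^2+b_6^2+\cdots\ge\tfrac13\sum_{j\ge3}b_j^2\ge\tau^2/3 .$$

Let $p_l$ be the density of $W_l$. By (L1), there is a universal $\theta_0>0$ such that, for $\theta=\pm\theta_0$,
$$e^{\theta z}p_l(z)\le c/\tau,\qquad 1\le\mathbb Ee^{\theta W_l}\le c.$$
The tilted density $p_\theta(z)=e^{\theta z}p(z)/\mathbb Ee^{\theta W}$ is the convolution of the three tilted densities $e^{\theta z}p_l(z)/\mathbb Ee^{\theta W_l}$. So (4) gives $J(p_\theta)\le c/\tau^2$, and
$$\int e^{\theta z}\frac{p'^2}p=\mathbb Ee^{\theta W}\int\Big(\frac{p_\theta'}{p_\theta}-\theta\Big)^2p_\theta\le\frac c{\tau^2}.$$
Adding the bounds for the two signs shows that $\sqrt p$ is absolutely continuous, with
$$\int(1+z^2)\big((\sqrt p)'(z)\big)^2dz\le c/\tau^2.$$

If $|h|,|h'|\le1$, write the difference in (8) as an integral of $(\sqrt p)'$ and apply Cauchy–Schwarz. This bounds the left side by $c(h-h')^2/\tau^2$. Otherwise the left side is at most
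$$\int(1+y^2)\big(p(y-h)+p(y-h')\big)dy\le4+h^2+h'^2\le5(h^2+h'^2).$$
Since $\tau\le1$, this proves (8).

*Step 4.* We use the elementary bound $\Phi(z)\le c(\sqrt z-1)^2(1+\log_+z)$, then (7), then the convexity of $v\mapsto(\sqrt w-\sqrt v)^2$, and finally (8):
$$\begin{aligned}
D(Q_x\|P_0)&\le cB(x)\int(1+y^2)\Big(\sqrt{p(y-\epsilon x)}-\sqrt{q(y)}\Big)^2dy\\
&\le cB(x)\,\mathbb E\int(1+y^2)\Big(\sqrt{p(y-\epsilon x)}-\sqrt{p(y-\epsilon X)}\Big)^2dy\\
&\le cB(x)\,\frac{\epsilon^2(x^2+1)}{\tau^2}=cK\frac{\epsilon^2}{\tau^2}u(x).\qquad\blacksquare
\end{aligned}$$

### C. The Largest Gain

**Proof of Theorem VI.1.** For the lower bound, let $\nu$ be the tilt of $\mu$ with mean $x$. Then $D(\nu\|\mu)=\Lambda^*(x)$, and (2) gives $G(\mu)\ge K(\mu)$.

For the upper bound, assume that $K=K(\mu)$ and $D=D(\nu\|\mu)$ are finite. First let $a$ have positive entries, sorted and normalized as in Lemma VI.3. For $i\le3$, data processing gives $D(P_i\|P_0)\le D$. For $i\ge4$, we have $P_i=\int Q_x\,d\nu$ and $P_0=\int Q_x\,d\mu$. Lemmas VI.2 and VI.3 then give
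$$D(P_i\|P_0)\le cK\frac{a_i^2}{\tau^2}D.$$
Summing over $i$, we obtain $I(a)\le(3+cK)D\le cKD$.

For general $a$, let $a^+$ and $a^-$ be the subvectors of positive and negative entries. When the anomaly lies in one subvector, the other contributes only independent noise. Data processing gives $I(a)\le I(a^+)+I(-a^-)\le cKD$. ∎

**Corollary VI.4.** *Let $\mu_p$ have density proportional to $e^{-|x|^p}$, and let $\mu_\infty$ be uniform on $[-1,1]$. Then*
$$G(\mu_p)=\infty\ \ (1\le p<2),\qquad G(\mu_2)=1,\qquad 1<G(\mu_p)\le c\ \ (2<p\le\infty).$$

**Proof.** For $p<2$, Chernoff's bound gives $\Lambda^*(x)=O(|x|^p)$ as $|x|\to\infty$. Since $K\ge x^2/(2\operatorname{Var}(X)\Lambda^*(x))$, we get $K=\infty$.

For $2<p<\infty$, we use a theorem of Ellis, Monroe and Newman [19]. It states that if $\mu$ has density $e^{-V}$ with $V$ even, continuously differentiable and tending to infinity, and $V'$ is convex on $[0,\infty)$, then $\Lambda'$ is concave on $[0,\infty)$. This concavity passes to the limit $p=\infty$. The inverse function $(\Lambda^*)'$ is therefore convex for $x\ge0$ and vanishes at $0$. By integration and symmetry, $\Lambda^*(tx)\le t^2\Lambda^*(x)$ for $0\le t\le1$. So $K=1$.

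Theorems V.2 and VI.1 now give all three claims. ∎

## VII. Conclusion

We have determined how many non-adaptive linear observations are needed to identify sparse anomalies, and how the saving from mixing depends on the background. The Gaussian is the only background that never permits a first-order saving. For log-concave backgrounds, the Cramér transform gives the largest saving up to a universal constant, which we have not tried to optimize.

The following questions are left open.

- What is the exact value of $G(\mu)$ for the uniform distribution? We have shown that it is finite and at least $29/27$.
- Which backgrounds outside the log-concave class have finite gain?
- For $k=n^\theta$ with $0<\theta<1$, Theorem III.1 is sharp for finding almost all anomalies. How many samples does exact identification require?
- How does the gain change when measurements are chosen adaptively?
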